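\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\x}{_{\mathsf{x}}}
\newcommand{\y}{_{\mathsf{y}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gnorm}[1]{\|#1\|_{\mathrm{game}}}
\newcommand{\oneone}{$\ell_1$-$\ell_1$}
\newcommand{\twoone}{$\ell_2$-$\ell_1$}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}
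\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator*{\argmin}{argmin}

\title{Solving Matrix Games at the Rate of Their Subdeterminants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many matrix-vector products (matvecs) it takes to find an $\eps$-approximate equilibrium of a bilinear game, as a function of its payoff matrix $A\in\R^{m\times n}$. For zero-sum (\oneone) games we give a deterministic algorithm that stops after $O(k)$ matvecs whenever $\eps\ge \log(em)\log(en)\,D_k(A)/k^2$. Here $D_k(A)$ is the $k$-th root of the largest absolute $k\times k$ minor of $A$. An analogous bound holds for \twoone{} games. The algorithm is told nothing about $A$ except its dimensions. By Hadamard's inequality, our bounds imply the $\tilde O(\eps^{-2/3})$ theorems of Karmarkar, O'Carroll and Sidford, and they improve the exponent whenever the minors are polynomially smaller in this $k$-th root sense. For instance, $\tilde O(\eps^{-1/2})$ matvecs suffice for zero-sum games of bounded factorization norm or bounded hereditary discrepancy. If $A$ is within $\alpha$ of an unknown matrix of rank $r$, then $\tilde O(r+(\alpha/\eps)^{2/3})$ suffice. For every possible sequence of largest minors, our rate is optimal for deterministic algorithms up to logarithmic factors.
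\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns the query complexity of the \emph{matrix game}
\begin{equation}\label{eq:game}
\min_{x\in\cX}\max_{y\in\cY}\ y^\top Ax ,\qquad A\in\R^{m\times n}.
\end{equation}
The task is to find an \emph{$\eps$-solution}, meaning a pair $(\hat x,\hat y)\in\cX\times\cY$ with
\[
\gap(\hat x,\hat y):=\max_{y\in\cY}y^\top A\hat x-\min_{x\in\cX}\hat y^\top Ax\le\eps .
\]
Write $\Delta^d$ for the probability simplex and $\mathbb B^d$ for the Euclidean unit ball in $\R^d$. We treat two settings, each with its own matrix norm.
\begin{itemize}
\item \emph{\oneone{} games} are zero-sum games in normal form. They have $\cX=\Delta^n$ and $\cY=\Delta^m$, and we set $\gnorm A:=\max_{i,j}|A_{ij}|$.
\item \emph{\twoone{} games} model maximum-margin linear classification. They have $\cX=\mathbb B^n$ and $\cY=\Delta^m$, and we set $\gnorm A:=\max_i\|A_{i,:}\|_2$.
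\end{itemize}
A game is \emph{normalized} if $\gnorm A\le1$. An algorithm learns about $A$ through \emph{matvecs}: it submits $(x,y)\in\cX\times\cY$ and receives $(A^\top y,Ax)$. Only matvecs are counted.

For normalized games, the methods of Nemirovski \cite{Nem04} and Nesterov \cite{Nes05} use $\tilde O(\eps^{-1})$ matvecs.\footnote{The notations $\tilde O$ and $\tilde\Omega$ suppress factors polylogarithmic in $m$, $n$ and $1/\eps$.} Karmarkar, O'Carroll and Sidford first lowered the exponent in \cite{KOS25}, and then reached $\tilde O(\eps^{-2/3})$ in both settings \cite[Theorems~1.1 and~1.2]{KOS26}. Kornowski and Shamir \cite{KS} showed that no deterministic algorithm has a better worst-case exponent, and Wu and Fang \cite{WF26} report the same for randomized algorithms.

These results see a matrix only through $\gnorm A$. They give the same bound for a Hadamard matrix, for a kernel matrix, and for a small perturbation of a low-rank matrix. For linear systems much more is known, since Krylov methods converge at a rate set by the whole spectrum. This suggests the following question.
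\begin{center}
\emph{Which property of a payoff matrix makes $\eps^{-2/3}$ matvecs necessary,\\ and how many suffice in its absence?}
\end{center}

\paragraph{Our results.}
We answer in terms of subdeterminants. For $k\ge1$ let
\[
D_k(A):=\max_{|I|=|J|=k}|\det A_{I,J}|^{1/k}
\qquad\text{and}\qquad
W_k(A):=\max_{|I|=k}\det\bigl(A_{I,:}A_{I,:}^\top\bigr)^{1/(2k)} .
\]
Here $I\subseteq[m]$, $J\subseteq[n]$, and an empty maximum is zero. Thus $W_k(A)^k$ is the largest volume spanned by $k$ rows.

\begin{theorem}\label{thm:11}
There is a deterministic algorithm that, given $\eps>0$ and matvec access to any $A\in\R^{m\times n}$, returns an $\eps$-solution of the \oneone{} game. It makes $O(k)$ matvecs for every integer $k\ge1$ such that
\[
\log(em)\log(en)\,\frac{D_k(A)}{k^{2}}\le\eps .
\]
\end{theorem}

\begin{theorem}\label{thm:21}
The same holds for \twoone{} games, for every integer $k\ge1$ such that
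\[
\log(em)\,\frac{W_k(A)}{k^{3/2}}\le\eps .
\]
\end{theorem}

The constants are absolute. The algorithm does not know $k$, the minors, or any bound on the norm of $A$. To discuss the two settings together, put
\begin{equation}\label{eq:rho}
(\rho_k(A),\ \Lambda):=
\begin{cases}
\bigl(D_k(A)/k^2,\ \log(em)\log(en)\bigr)&\text{for \oneone{} games},\\[2pt]
\bigl(W_k(A)/k^{3/2},\ \log(em)\bigr)&\text{for \twoone{} games}.
\end{cases}
\end{equation}
Both theorems then say that $O(k)$ matvecs achieve accuracy $\Lambda\rho_k(A)$.

Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
\rho_k(A)\le \gnorm A\,k^{-3/2}.
\end{equation}
So for $\eps\le1$, every normalized game is solved with $O((\Lambda/\eps)^{2/3})$ matvecs. This recovers both main theorems of \cite{KOS26}, with explicit logarithms. The algorithm can take order $\eps^{-2/3}$ matvecs only if \eqref{eq:hadamard} is tight, up to a factor $O(\Lambda)$, at some $k$ of that order.

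Table~\ref{tab} lists classes on which the exponent drops. It uses three standard quantities.
\begin{itemize}
\item The \emph{factorization norm} $\gamma_2(A)$ is the least value of $\max_{i,j}\|p_i\|_2\|p'_j\|_2$ over all representations $A_{ij}=\ip{p_i,p'_j}$. It is at most $1$ for every submatrix of a positive semidefinite matrix with diagonal entries at most $1$, and so for Gaussian-kernel payoffs in any dimension.
\item The \emph{hereditary discrepancy} is $\herdisc(A):=\max_{J\subseteq[n]}\min_{\chi\in\{\pm1\}^J}\|A_{:,J}\,\chi\|_\infty$.
\item The \emph{distance to rank $r$} is $\dist_r(A):=\inf\{\gnorm{A-B}:\rank B\le r\}$. Suppose the rows depend in a Lipschitz way on a hidden parameter in $[0,1]^p$. Rounding the parameter to a grid then gives $\dist_r(A)=O(r^{-1/p})$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Class of matrices & Setting & Bound of \cite{KOS26} & This paper\\
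\midrule
All normalized matrices & both & $\eps^{-2/3}$ & $\eps^{-2/3}$\\
Rows of $\ell_q$ norm at most $1$, $2\le q<\infty$ & \oneone & $\eps^{-2/3}$ & $\eps^{-2q/(3q+2)}$\\
$\gamma_2(A)\le1$, or $\herdisc(A)\le1$ & \oneone & $\eps^{-2/3}$ & $\eps^{-1/2}$\\
$\dist_r(A)\le(r+1)^{-s}$ for all $r\ge0$ & both & $\eps^{-2/3}$ & $\eps^{-2/(3+2s)}$\\
Normalized, $\dist_r(A)\le\alpha$, $r\le\eps^{-2/3}$ & both & $\eps^{-2/3}$ & $r+(\alpha/\eps)^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Matvec counts without constants and logarithms. A single algorithm attains the last column (Corollary~\ref{cor:classes}), and each entry has a matching deterministic lower bound (Corollary~\ref{cor:tight}).}\label{tab}
\end{table}

Our last theorem shows that the dependence on the minors is the right one, whatever their sizes are.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds in both settings. Let $K\ge2$, let $m,n\ge8K$, and let $A\in\R^{m\times n}$ be arbitrary. For every deterministic algorithm that makes at most $K-2$ matvecs, there is a matrix $A'\in\R^{m\times n}$ with $\rho_k(A')\le\rho_k(A)$ for all $k$, on which the output has gap at least $c\,\rho_K(A)/\sqrt{\log K}$.
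\end{theorem}

On the class of matrices whose largest minors are no larger than those of $A$, the upper and lower bounds therefore agree. They differ by a constant factor in the number of matvecs and by logarithmic factors in the accuracy.

\paragraph{Related work.}
Work since \cite{KOS26} has addressed work and depth for \twoone{} games \cite{KOS26b}, lower bounds that grow with the number of actions \cite{Tsu26}, and multiplicative error for nonnegative matrices \cite{DK26}.

The closest result we know with a rate beyond $k^{-3/2}$ is due to Loginov et al.\ \cite[Appendix~G]{Log26}. They obtain the rate $\tilde O(k^{-2})$, and show that its exponent is optimal, for monotone operators on the $\ell_1$ ball that are Lipschitz in the Euclidean norm. For a matrix game, their hypothesis is a bound on the spectral norm. We have $D_k(A)\le\gamma_2(A)\le\|A\|_{2\to2}$, and the last inequality can be loose by a factor $\sqrt{mn}$. So for bilinear problems Theorem~\ref{thm:11} gives this rate under a much weaker hypothesis.

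In Euclidean geometry, convergence bounds in terms of products of singular values are classical for Krylov methods \cite{Mor97}. Jiang and Mokhtari \cite{JM24} learn a Jacobian approximation inside an extragradient method, with gains that depend on the dimension.

\paragraph{Techniques.}
We keep the \emph{smooth-until-proven-guilty} principle of \cite{KOS25,KOS26}. The algorithm takes mirror-prox steps with the help of an explicit model of $A$, and a failed step supplies a rank-one correction to the model. The choice of step size by a search on the movement also follows those papers, and goes back to Monteiro and Svaiter \cite{MS12}.

We change how corrections are made and counted. Each correction is a step of Gaussian elimination, in the form of Wedderburn's rank reduction \cite{CFG95}, so the detected errors multiply to a determinant. Determinant arguments of this kind are familiar from cross approximation and greedy reduced bases \cite{CKM20,DPW13}, where all pivots are measured in one fixed norm. Here the natural norm moves with the iterate. Our main new tool is a \emph{damping} step, which keeps the whole trajectory below a single vector of logarithmic mass. This vector supplies one norm for all the pivots. The idea of earning negative regret when a coordinate sets a new record is related to the increasing learning rates of \cite{ALNS17}. The proof does not use the matrix-approximation paths or the prox multi-point method of \cite{KOS26}.

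All our bounds are for exact real arithmetic. We make no claim about running time or numerical stability.\footnote{In this model, a matrix with entries in a known countable set can be identified from one query \cite{HSEK}. For this reason all our examples are classes of real matrices.}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:outer} presents the algorithm and analyzes its progress steps, and Section~\ref{sec:updates} counts its model updates. Section~\ref{sec:main} derives the three theorems and Table~\ref{tab}. The appendix contains a version of a known lower-bound construction.

\section{Preliminaries}\label{sec:prelim}

\paragraph{General notation.}
Logarithms are natural and $[d]:=\{1,\dots,d\}$. Inequalities, maxima, squares, square roots and quotients of vectors are taken entrywise. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, continued by zeros. We put $\cZ:=\cX\times\cY$ and call $z\x\in\cX$ and $z\y\in\cY$ the \emph{blocks} of $z\in\cZ$. Each block is either a \emph{simplex block} or a \emph{ball block}. The set $\cZ^\circ$ consists of the points whose simplex blocks have positive entries.

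\paragraph{Divergences.}
A simplex block of dimension $d$ has \emph{scale} $L:=\log(ed)$ and divergence $\KL(u\|w)=\sum_iu_i\log(u_i/w_i)$. A ball block has scale $L:=1$ and divergence $\frac12\|u-w\|_2^2$. The two scales satisfy $L\x L\y=\Lambda$. For $w\in\cZ^\circ$ and $u\in\cZ$ we combine the block divergences $V^{\mathsf x},V^{\mathsf y}$ into
\[
V_w(u):=\frac{V^{\mathsf x}_{w\x}(u\x)}{L\x}+\frac{V^{\mathsf y}_{w\y}(u\y)}{L\y}.
\]
This is a Bregman divergence, continuous and strictly convex in $u$. We use the standard comparison with the Hellinger distance \cite[Section~2.4]{Tsy09},
\begin{equation}\label{eq:hell}
\|\sqrt u-\sqrt w\|_2^2\le\KL(u\|w).
\end{equation}

\paragraph{Operators and proximal mappings.}
For $B\in\R^{m\times n}$ let $G_B(z):=(B^\top z\y,-Bz\x)$. Then
\begin{equation}\label{eq:linear}
\ip{G_A(z),z-u}=u\y^\top Az\x-z\y^\top Au\x .
\end{equation}
The right side is linear in $z$, and its maximum over $u\in\cZ$ is $\gap(z)$. It is nonnegative for all $z\in\cZ$ when $u$ is an exact solution of \eqref{eq:game}.

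For $w\in\cZ^\circ$ and $g\in\R^{n+m}$, let $\prox_w(g):=\argmin_{u\in\cZ}\{\ip{g,u}+V_w(u)\}$. This point lies in $\cZ^\circ$. Optimality and the three-point identity for Bregman divergences show that $w'=\prox_w(g)$ satisfies
\begin{equation}\label{eq:three}
\ip{g,w'-u}\le V_w(u)-V_{w'}(u)-V_w(w')\qquad\text{for all }u\in\cZ .
\end{equation}

\section{Technical overview}\label{sec:overview}

Apart from Definition~\ref{def:g}, this section is informal and ignores logarithmic factors.

\subsection{Local singular values}

Near a point $\zeta$ of the simplex, the KL divergence behaves like the squared \emph{local norm} $\sum_ia_i^2/\zeta_i$ of the displacement $a$. Following \cite{KOS26}, we write $(A)_\zeta$ for the matrix of $A$ in coordinates that make the local norms Euclidean.

\begin{definition}[Local singular values]\label{def:g}
For $\zeta\in\cZ^\circ$, let $(A)_\zeta:=\diag(\zeta\y)^{1/2}A\diag(\zeta\x)^{1/2}$ in the \oneone{} setting and $(A)_\zeta:=\diag(\zeta\y)^{1/2}A$ in the \twoone{} setting. Define
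\[
g_k(A):=\sup_{\zeta\in\cZ^\circ}\Bigl(\prod_{j=1}^k\sigma_j\bigl((A)_\zeta\bigr)\Bigr)^{1/k}.
\]
\end{definition}

The sequence $g_k(A)$ is nonincreasing in $k$. We will see that $g_k(A)\le ek\rho_k(A)$. So the goal is to reach accuracy about $g_T(A)/T$ with $O(T)$ matvecs.

\subsection{The approach of \cite{KOS26}}

Suppose an explicit model $M$ is available. If $A-M$ has local operator norm at most $\tau$, then mirror prox can use step size $1/\tau$ and finishes in about $\tau/\eps$ steps. When a step fails, it exhibits two local unit vectors on which $A-M$ exceeds $\tau$. In \cite{KOS26}, the resulting correction lowers a squared Frobenius norm by about $\tau^2$. That norm changes as the iterate moves, and a dyadic family of models and proximal centers keeps the total change bounded. There are thus about $\tau^{-2}$ corrections, and $\tau=\eps^{1/3}$ balances the two costs.

Two things prevent this analysis from giving more. A Frobenius budget does not see how quickly the singular values decay. Also, the iteration bound of the outer loop, which keeps each subproblem inside a region of multiplicative stability, has its own $\eps^{-2/3}$ term.

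\subsection{Technique 1: Elimination and determinants}

Let $R=A-M$, and suppose a failed step exhibits vectors $a,b$ with $|b^\top Ra|$ large. We add $Ra\,b^\top R/(b^\top Ra)$ to $M$. After $T$ such corrections, the product of the \emph{pivots} $b^\top Ra$ equals $\det(b_s^\top Aa_t)_{s,t\in[T]}$. This determinant involves only $A$. The model may have huge entries, and we never need to bound them. If all the $a_t$ and $b_t$ are short in the local norms of \emph{one} point $\zeta$, then $g_T(A)$ bounds the geometric mean of the pivots.

\subsection{Technique 2: Damping and the envelope}

To find such a $\zeta$, consider the \emph{envelope} $\mu$, the entrywise maximum of all centers $w$ visited so far. Displacements that are short at some center are also short with respect to $\mu$. Normalizing $\mu$ to a probability vector multiplies squared lengths by $\|\mu\|_1$. The usual movement bound of mirror prox only gives $\|\mu\|_1\lesssim\sqrt T$, which is too weak.

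We therefore slow down any coordinate that rises above its previous record. In effect, the multiplicative update is applied to the product $w_i\mu_i$ instead of to $w_i$. Since $\mu_i$ only moves from $1/d$ to at most $1$, this costs each comparator an additional $\log d$. In return, every unit of mass added to the envelope yields a constant amount of negative regret. Regret against an equilibrium is nonnegative, so $\|\mu\|_1=O(\log d)$.

\subsection{Putting it all together}

The points of a failed step are not on the trajectory, so the envelope need not cover them. We keep them within divergence $1/T$ of each other and of the center. Covering $T$ failed steps then takes only bounded additional mass, and multiplicative stability is never required. Each exhibited vector has local length about $T^{-1/2}$, and each pivot is at least of order $\eps$. Hence $T$ corrections can occur only if $\eps\lesssim g_T(A)/T$.

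\section{Damped mirror prox outer loop}\label{sec:outer}

We first define the two primitives of the algorithm. We then state the algorithm and bound everything except its model updates.

\paragraph{Assumptions.}
In Sections~\ref{sec:outer} and~\ref{sec:updates} we fix one of the two settings, a matrix $A$, an accuracy $\eps>0$ and an integer $T\ge1$. We put
\[
\delta:=\frac1T\qquad\text{and}\qquad\bar\eta:=\frac{5}{\eps T}.
\]

\subsection{Model steps and damping}

A model step is an implicit proximal step, in which a known matrix $M$ predicts how the operator changes.

\begin{lemma}[Model step]\label{lem:model}
Let $w\in\cZ^\circ$ and $M\in\R^{m\times n}$. For each $\eta\ge0$ there is a unique $z(\eta)\in\cZ^\circ$ with
\begin{equation}\label{eq:model}
z(\eta)=\prox_w\bigl(\eta\,[G_A(w)+G_M(z(\eta)-w)]\bigr).
\end{equation}
The map $\eta\mapsto z(\eta)$ is continuous, satisfies $z(0)=w$, and is determined by $M$, $w$ and the matvec at $w$.
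\end{lemma}

\begin{proof}
Put $R=A-M$. Equation \eqref{eq:model} says exactly that $z(\eta)$ is a saddle point on $\cX\times\cY$ of
\[
(x,y)\mapsto\eta\bigl(y^\top Mx+w\y^\top Rx+y^\top Rw\x\bigr)+\frac{V^{\mathsf x}_{w\x}(x)}{L\x}-\frac{V^{\mathsf y}_{w\y}(y)}{L\y}.
\]
This function is continuous in $(\eta,x,y)$, strictly convex in $x$ and strictly concave in $y$. It therefore has exactly one saddle point. If $\eta_j\to\eta$, every limit point of $z(\eta_j)$ is a saddle point for $\eta$. Since $\cZ$ is compact, this gives continuity. The last two claims are immediate from \eqref{eq:model}.
\end{proof}

\begin{definition}[Damping]\label{def:damp}
Let $w'\in\Delta^d$ have positive entries, and let $\mu\in(0,1]^d$. Define $\textsc{Damp}(w',\mu):=(w^+,\mu^+)$ by
\[
w^+_i:=\min\Bigl\{\lambda w'_i,\ \sqrt{\lambda w'_i\mu_i}\Bigr\},\qquad \mu^+_i:=\max\{\mu_i,w^+_i\},
\]
where $\lambda>0$ is chosen so that $\sum_iw_i^+=1$.
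\end{definition}

The sum increases continuously and strictly from $0$ to $\infty$ with $\lambda$, so $\lambda$ is well defined. The vector $w^+$ has positive entries, and $\mu^+\in(0,1]^d$. For $u\in\Delta^d$ define the potential
\begin{equation}\label{eq:psi}
\psi(w,\mu;u):=\KL(u\|w)+\sum_iu_i\log\frac1{\mu_i}+\frac12\|\mu\|_1 .
\end{equation}
All three terms are nonnegative.

\begin{lemma}[Damping does not increase the potential]\label{lem:damp}
If $(w^+,\mu^+)=\textsc{Damp}(w',\mu)$, then $\psi(w^+,\mu^+;u)\le\psi(w',\mu;u)$ for all $u\in\Delta^d$.
\end{lemma}

\begin{proof}
If $\lambda w'_i\le\mu_i$, then $w_i^+=\lambda w'_i$ and $\mu_i^+=\mu_i$. Otherwise $w_i^+=\mu_i^+=\sqrt{\lambda w_i'\mu_i}>\mu_i$. In both cases
\begin{equation}\label{eq:product}
w_i^+\mu_i^+=\lambda w'_i\mu_i .
\end{equation}
Let $h:=\|\mu^+\|_1-\|\mu\|_1$. Then $0\le h\le\|w^+\|_1=1$. Dividing \eqref{eq:product} by $\mu_i$ and summing gives
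\[
\lambda=\sum_i w_i^+\frac{\mu_i^+}{\mu_i}=1+\sum_i\frac{w_i^+}{\mu_i}(\mu_i^+-\mu_i)\ge1+h,
\]
because $w_i^+>\mu_i$ whenever $\mu_i^+>\mu_i$. The first two terms of \eqref{eq:psi} add up to $\sum_iu_i\log(u_i/(w_i\mu_i))$. So by \eqref{eq:product},
\[
\psi(w^+,\mu^+;u)-\psi(w',\mu;u)=-\log\lambda+\frac h2\le-\log(1+h)+\frac h2\le0 .\qedhere
\]
\end{proof}

\subsection{The algorithm and its progress steps}

Algorithm~\ref{alg} maintains a center $w$, an envelope $\mu$ for each simplex block, and a model $M$. We always write $R:=A-M$. An iteration is either a \emph{progress step} or a \emph{model update}. A progress step is \emph{full} if $\eta=\bar\eta$ and \emph{short} otherwise.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\textsc{Attempt}(T,\eps)$}\label{alg}
$M\gets0$. On a simplex block, $w$ and $\mu$ are uniform. On a ball block, $w\gets0$\;
\While{true}{
 Make a matvec at $w$, and let $z(\cdot)$ be as in Lemma~\ref{lem:model}\;
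 Take $\eta\gets\bar\eta$ if $V_w(z(\bar\eta))\le\delta$. Otherwise take the least $\eta\in(0,\bar\eta)$ with $V_w(z(\eta))=\delta$\;
 $z\gets z(\eta)$, and make a matvec at $z$\;
 $w'\gets\prox_w(\eta G_A(z))$, and make a matvec at $w'$\;
 \eIf{$\eta\ip{G_R(z-w),z-w'}\le V_z(w')+\delta/2$}{
  \tcp{Progress step}
  Record $(\eta,z)$\;
  On each simplex block, $(w,\mu)\gets\textsc{Damp}(w',\mu)$. On a ball block, $w\gets w'$\;
  \lIf{$T$ full steps have occurred}{\Return the $\eta$-weighted mean of the recorded $z$}
 }{
  \tcp{Model update}
  $v\gets z+\theta(w'-z)$, where $\theta:=\delta/\max\{\delta,V_z(w')\}$\;
  Among $\bigl((z-v)\x,(z-w)\y\bigr)$ and $\bigl((z-w)\x,(z-v)\y\bigr)$, let $(a,b)$ maximize $|b^\top Ra|$\;
  $M\gets M+(Ra)(R^\top b)^\top/(b^\top Ra)$\;
  \lIf{$T$ model updates have occurred}{\Return \texttt{failure}}
 }
}
\end{algorithm}

The step size exists by Lemma~\ref{lem:model} and the intermediate value theorem. Every vector to which $R$ or $R^\top$ is applied is a known linear combination of blocks of $w,z,w'$. So an iteration uses three matvecs, all at points of $\cZ$. The next lemma shows in particular that the algorithm never divides by zero.

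\begin{lemma}[Pivots are large]\label{lem:pivot}
In every model update, $V_w(z)\le\delta$, $V_z(v)\le\delta$ and $|b^\top Ra|>\eps/20$.
\end{lemma}

\begin{proof}
The first bound holds by the choice of $\eta$. By convexity, $V_z(v)\le\theta V_z(w')\le\delta$. Since the test failed and $z-v=\theta(z-w')$,
\[
\eta\ip{G_R(z-w),z-v}>\theta V_z(w')+\theta\delta/2\ge\delta/2 .
\]
The last inequality holds because either $\theta=1$ or $\theta V_z(w')=\delta$. The inner product equals
\[
(z-w)\y^\top R\,(z-v)\x-(z-v)\y^\top R\,(z-w)\x .
\]
One of these two terms therefore exceeds $\delta/(4\eta)\ge\delta/(4\bar\eta)=\eps/20$ in absolute value.
\end{proof}

\begin{theorem}[Algorithm~\ref{alg} guarantee]\label{thm:outer}
Algorithm~\ref{alg} stops after at most $33T$ matvecs, and returns either \textnormal{\texttt{failure}} or an $\eps$-solution. On a simplex block of scale $L$, the envelope satisfies $\|\mu\|_1\le9L$ at all times, and it dominates that block of every center used so far.
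\end{theorem}

\begin{proof}
The domination claim holds because $\mu=w$ initially and $\mu^+=\max\{\mu,w^+\}$ afterwards.

For $u\in\cZ$ put $\Psi(u):=\psi\x/L\x+\psi\y/L\y$. Here $\psi$ is the potential \eqref{eq:psi} of the current state on a simplex block, and is $\frac12\|u\x-w\x\|_2^2$ on a ball block. Initially $\psi\le2\log d+\frac12\le2L$ on a simplex block of dimension $d$, and $\psi\le\frac12$ on a ball block. Hence $\Psi(u)\le4$ at the start. Model updates do not change $\Psi$.

Consider a progress step, and let $\widehat G:=G_A(w)+G_M(z-w)$. Then $G_A(z)-\widehat G=G_R(z-w)$. Two applications of \eqref{eq:three} give
\begin{align*}
\eta\ip{\widehat G,z-w'}&\le V_w(w')-V_z(w')-V_w(z),\\
\eta\ip{G_A(z),w'-u}&\le V_w(u)-V_{w'}(u)-V_w(w').
\end{align*}
Adding these to the inequality in the test yields
\[
\eta\ip{G_A(z),z-u}\le V_w(u)-V_{w'}(u)+\frac\delta2-V_w(z).
\]
Replacing $w$ by $w'$ lowers $\Psi(u)$ by exactly $V_w(u)-V_{w'}(u)$. By Lemma~\ref{lem:damp}, damping does not raise it. The term $\delta/2-V_w(z)$ is at most $\delta/2$ in a full step and equals $-\delta/2$ in a short step.

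There are at most $T$ full steps. Let $N$ be the number of short steps so far. Summing over the progress steps, we obtain at any time and for all $u\in\cZ$
\begin{equation}\label{eq:master}
\sum_{\text{recorded }(\eta,z)}\eta\ip{G_A(z),z-u}+\Psi(u)+\frac{\delta N}2\le4+\frac{\delta T}2=\frac92 .
\end{equation}

First let $u$ be an exact solution. By \eqref{eq:linear}, all terms on the left are nonnegative. Thus $N\le9T$, and $\|\mu\|_1/(2L)\le\Psi(u)\le9/2$ on each simplex block. With at most $T$ full steps and $T$ model updates, there are at most $11T$ iterations.

Finally, suppose a mean $\bar z$ is returned. The recorded weights sum to at least $T\bar\eta=5/\eps$. Maximizing \eqref{eq:master} over $u$ and using the linearity in \eqref{eq:linear} gives $\gap(\bar z)\le\frac92\cdot\frac\eps5<\eps$.
\end{proof}

\section{Counting model updates}\label{sec:updates}

We now show that failure forces $g_T(A)$ to be large.

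\paragraph{Assumptions.}
Throughout this section, Algorithm~\ref{alg} has returned \texttt{failure}. For $t\in[T]$, we write $w^{(t)},z^{(t)},v^{(t)},a_t,b_t$ for the quantities in the $t$-th model update. We write $R_t$ for the value of $R$ after that update, with $R_0=A$. The $t$-th pivot is $\pi_t:=b_t^\top R_{t-1}a_t$.

\begin{lemma}[Product of the pivots]\label{lem:det}
Let $P:=[a_1\cdots a_T]$ and $Q:=[b_1\cdots b_T]$. Then $\det(Q^\top AP)=\prod_{t\in[T]}\pi_t$.
\end{lemma}

\begin{proof}
Let $B_t:=Q^\top R_tP$. The update $R_t=R_{t-1}-R_{t-1}a_tb_t^\top R_{t-1}/\pi_t$ gives
\[
(B_t)_{ij}=(B_{t-1})_{ij}-\frac{(B_{t-1})_{it}(B_{t-1})_{tj}}{\pi_t},\qquad \pi_t=(B_{t-1})_{tt}.
\]
Let $C_t$ be the principal submatrix of $B_t$ on the indices $t+1,\dots,T$. The display says that $C_t$ is the Schur complement of the top-left entry $\pi_t$ in $C_{t-1}$. Hence $\det C_{t-1}=\pi_t\det C_t$, where $C_0=Q^\top AP$ and the empty matrix $C_T$ has determinant $1$.
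\end{proof}

For $\zeta\in\cZ^\circ$, put $\tilde b_t:=b_t/\sqrt{\zeta\y}$. Put $\tilde a_t:=a_t/\sqrt{\zeta\x}$ in the \oneone{} setting and $\tilde a_t:=a_t$ in the \twoone{} setting. Then $b_s^\top Aa_t=\tilde b_s^\top(A)_\zeta\,\tilde a_t$.

\begin{lemma}[One local norm for all updates]\label{lem:common}
There is a point $\zeta\in\cZ^\circ$ such that, for every $t\in[T]$,
\[
\|\tilde a_t\|_2^2\le\frac{132L\x^2}{T}\qquad\text{and}\qquad\|\tilde b_t\|_2^2\le\frac{132L\y^2}{T}.
\]
\end{lemma}

\begin{proof}
Each of $a_t,b_t$ is a block of $z^{(t)}-w^{(t)}$ or of $z^{(t)}-v^{(t)}$. On a ball block, Lemma~\ref{lem:pivot} bounds the squared norms of both differences by $2\delta$, and we take $\zeta\x=0$.

Now fix a simplex block of scale $L$, and drop the block subscript. Let $\mu$ be the final envelope, and define
\[
\nu:=\mu+\sum_{t\in[T]}\Bigl[\bigl(\sqrt{z^{(t)}}-\sqrt{w^{(t)}}\bigr)^2+\bigl(\sqrt{v^{(t)}}-\sqrt{z^{(t)}}\bigr)^2\Bigr],
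\qquad\zeta:=\frac{\nu}{\|\nu\|_1}.
\]
By Lemma~\ref{lem:pivot} and \eqref{eq:hell}, each of the $2T$ squared vectors has $\ell_1$ norm at most $L\delta$. Theorem~\ref{thm:outer} therefore gives $\|\nu\|_1\le9L+2TL\delta=11L$.

The same theorem gives $w^{(t)}\le\mu$. So each of $\sqrt{w^{(t)}},\sqrt{z^{(t)}},\sqrt{v^{(t)}}$ is entrywise at most
\[
\sqrt\mu+\bigl|\sqrt{z^{(t)}}-\sqrt{w^{(t)}}\bigr|+\bigl|\sqrt{v^{(t)}}-\sqrt{z^{(t)}}\bigr|\le\sqrt{3\nu},
\]
by Cauchy--Schwarz. Let $z=z^{(t)}$, and let $p$ be either $w^{(t)}$ or $v^{(t)}$. Then $(\sqrt z+\sqrt p)^2\le12\nu$, and so
\[
\sum_i\frac{(z_i-p_i)^2}{\zeta_i}
=\|\nu\|_1\sum_i(\sqrt{z_i}-\sqrt{p_i})^2\,\frac{(\sqrt{z_i}+\sqrt{p_i})^2}{\nu_i}
\le11L\cdot12\cdot L\delta=\frac{132L^2}T.\qedhere
\]
\end{proof}

\begin{theorem}[Failure forces large singular values]\label{thm:fail}
If Algorithm~\ref{alg} returns \textnormal{\texttt{failure}}, then $T<2640\,\Lambda\,g_T(A)/\eps$.
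\end{theorem}

\begin{proof}
Lemmas~\ref{lem:pivot} and~\ref{lem:det} give $|\det(Q^\top AP)|>(\eps/20)^T$. In particular $T\le\min\{m,n\}$.

Take $\zeta$ from Lemma~\ref{lem:common}. Write $[\tilde a_1\cdots\tilde a_T]=U_1S_1$ and $[\tilde b_1\cdots\tilde b_T]=U_2S_2$, where $U_1,U_2$ have orthonormal columns and $S_1,S_2$ are $T\times T$. Hadamard's inequality gives $|\det S_1|\le\prod_t\|\tilde a_t\|_2$ and $|\det S_2|\le\prod_t\|\tilde b_t\|_2$. Also $\sigma_j(U_2^\top(A)_\zeta U_1)\le\sigma_j((A)_\zeta)$ for each $j$. Hence
\[
\Bigl(\frac\eps{20}\Bigr)^T<|\det S_2|\cdot\bigl|\det\bigl(U_2^\top(A)_\zeta U_1\bigr)\bigr|\cdot|\det S_1|
\le\Bigl(\frac{132\,L\x L\y\,g_T(A)}{T}\Bigr)^T .
\]
Taking $T$-th roots and using $L\x L\y=\Lambda$ finishes the proof.
\end{proof}

\section{Main results}\label{sec:main}

Section~\ref{sec:general} proves the two upper bounds. Section~\ref{sec:apps} applies them to the classes in Table~\ref{tab}, and Section~\ref{sec:opt} proves the lower bounds.

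\subsection{Complexity of the full algorithm}\label{sec:general}

The full algorithm runs $\textsc{Attempt}(T,\eps)$ for $T=1,2,4,\dots$ and returns the first output that is not \texttt{failure}.

\begin{theorem}[General guarantee]\label{thm:general}
In both settings, for every $A$ and every $\eps>0$, the full algorithm returns an $\eps$-solution after
\[
O\Bigl(\min_{k\ge1}\Bigl\{k+\frac{\Lambda\,g_k(A)}\eps\Bigr\}\Bigr)\quad\text{matvecs}.
\]
\end{theorem}

\begin{proof}
Fix $k$, and let $T_0:=\max\{k,\,2640\Lambda g_k(A)/\eps\}$. If $T\ge T_0$, then $g_T(A)\le g_k(A)$, so Theorem~\ref{thm:fail} rules out failure. The last attempt therefore has $T<2T_0$. By Theorem~\ref{thm:outer}, its output is an $\eps$-solution, and all attempts together make at most $132T_0$ matvecs.
\end{proof}

It remains to pass from singular values to minors.

\begin{lemma}\label{lem:minors}
In both settings, $g_k(A)\le ek\,\rho_k(A)$ for all $k\ge1$.
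\end{lemma}

\begin{proof}
Let $\zeta=(x,y)\in\cZ^\circ$. For a probability vector $y$ write $y^I:=\prod_{i\in I}y_i$. Expanding $(\sum_iy_i)^k=1$ shows that $\sum_{|I|=k}y^I\le1/k!\le(e/k)^k$.

The product $\prod_{j\le k}\sigma_j((A)_\zeta)^2$ is at most the $k$-th elementary symmetric polynomial of all the squared singular values. That polynomial is the sum of the principal $k\times k$ minors of $(A)_\zeta(A)_\zeta^\top$. In the \twoone{} setting, this sum is
\[
\sum_{|I|=k}y^I\det(A_{I,:}A_{I,:}^\top)\le(e/k)^k\,W_k(A)^{2k}.
\]
In the \oneone{} setting, by the Cauchy--Binet formula, it is
\[
\sum_{|I|=|J|=k}y^Ix^J\det(A_{I,J})^2\le(e/k)^{2k}D_k(A)^{2k}.
\]
Take $2k$-th roots and compare with \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:11} and~\ref{thm:21}]
If $\Lambda\rho_k(A)\le\eps$, then Lemma~\ref{lem:minors} gives $\Lambda g_k(A)/\eps\le ek$. Now apply Theorem~\ref{thm:general}.
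\end{proof}

\subsection{Applications to structured games}\label{sec:apps}

\begin{corollary}\label{cor:classes}
Let $0<\eps\le1$. The number of matvecs made by the full algorithm is
\begin{enumerate}
\item[(a)] $O\bigl((\Lambda/\eps)^{2q/(3q+2)}\bigr)$ for \oneone{} games whose rows have $\ell_q$ norm at most $1$, where $2\le q<\infty$;
\item[(b)] $O\bigl(1+\sqrt{\Lambda\min\{\gamma_2(A),\herdisc(A)\}/\eps}\,\bigr)$ for all \oneone{} games;
\item[(c)] $O\bigl((\Lambda/\eps)^{2/(3+2s)}\bigr)$ in either setting, if $s\ge0$ and $\dist_r(A)\le(r+1)^{-s}$ for all $r\ge0$;
\item[(d)] $O\bigl(r\log(e/\alpha)+(\Lambda\alpha/\eps)^{2/3}\bigr)$ in either setting, if $A$ is normalized, $\alpha\in[\eps,1]$ and $\dist_r(A)\le\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Each row of a $k\times k$ submatrix has Euclidean norm at most $k^{1/2-1/q}$. Hadamard's inequality gives $\rho_k(A)\le k^{-3/2-1/q}$, and Theorem~\ref{thm:11} applies.

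(b) Suppose $A_{ij}=\ip{p_i,p_j'}$. The Cauchy--Binet formula, Cauchy--Schwarz and Hadamard's inequality give $|\det A_{I,J}|\le\prod_{i\in I}\|p_i\|_2\prod_{j\in J}\|p'_j\|_2$. Hence $D_k(A)\le\gamma_2(A)$. The determinant bound of Lov\'asz, Spencer and Vesztergombi \cite{LSV86} states that $D_k(A)\le2\herdisc(A)$ for every real matrix $A$ and every $k$. Again Theorem~\ref{thm:11} applies.

For (c) and (d), note that $\|(B)_\zeta\|_F\le\gnorm B$ for every $B$, and that $B\mapsto(B)_\zeta$ is linear and preserves rank. The Eckart--Young theorem then gives $\sum_{j>r}\sigma_j((A)_\zeta)^2\le\dist_r(A)^2$. Therefore
\begin{equation}\label{eq:tail}
\sigma_j((A)_\zeta)\le\frac{\dist_r(A)}{\sqrt{j-r}}\qquad\text{for all }j>r\ge0 .
\end{equation}

(c) Taking $r=\lfloor j/2\rfloor$ in \eqref{eq:tail} gives $\sigma_j\le(2/j)^{s+1/2}$. Since $k!\ge(k/e)^k$, we get $g_k(A)\le(2e/k)^{s+1/2}$. Use Theorem~\ref{thm:general} with $k=\lceil2e(\Lambda/\eps)^{2/(3+2s)}\rceil$.

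(d) Let $k=\lceil r\log(e/\alpha)+(\Lambda\alpha/\eps)^{2/3}\rceil$, so that $k>r$ and $\alpha^{-r/k}\le e$. Apply \eqref{eq:tail} with rank $0$ for $j\le r$, and with rank $r$ for $j>r$. Since $r!\,(k-r)!\ge k!/2^k$,
\[
g_k(A)\le\Bigl(\frac{\alpha^{k-r}}{\sqrt{r!\,(k-r)!}}\Bigr)^{1/k}\le e\alpha\sqrt{2e/k}.
\]
Thus $\Lambda g_k(A)/\eps=O((\Lambda\alpha/\eps)^{2/3})$, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Optimality}\label{sec:opt}

Our lower bounds come from rescaling worst-case games of small rank. The next lemma is a form of the lower bound of Kornowski and Shamir \cite{KS} that keeps track of rank and size. Appendix~\ref{app} proves it for completeness.

\begin{lemma}[Hard games of small rank]\label{lem:hard}
There is an absolute constant $c_0>0$ for which the following holds in both settings. Let $K\ge2$, $m,n\ge8K$ and $\beta>0$. For every deterministic algorithm that makes at most $K-2$ matvecs, there is a matrix $H\in\R^{m\times n}$ such that
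\begin{enumerate}
\item[(i)] $\gnorm H\le\beta$ and $\rank H\le K$;
\item[(ii)] $H$ has at most $8K$ nonzero columns and at most $8K+1$ distinct rows;
\item[(iii)] the output on $H$ has gap at least $c_0\beta K^{-3/2}/\sqrt{\log K}$.
\end{enumerate}
\end{lemma}

To fit such a game under the minors of a given matrix, we show that a large minor contains large minors of every smaller order.

\begin{lemma}\label{lem:profile}
In both settings, $k^{3/2}\rho_k(A)\ge e^{-1/2}K^{3/2}\rho_K(A)$ whenever $1\le k\le K$.
\end{lemma}

\begin{proof}
We may assume $\rho_K(A)>0$. Let $B$ be a submatrix attaining $D_K(A)$ or $W_K(A)$, according to the setting, and call that value $\omega$. The $K$ eigenvalues of $BB^\top$ have product $\omega^{2K}$. Let $E$ be their $k$-th elementary symmetric polynomial. By the AM--GM inequality, $E\ge\binom Kk\omega^{2k}$.

In the \twoone{} setting, $E$ is a sum of $\binom Kk$ principal minors of $BB^\top$, each at most $W_k(A)^{2k}$. Hence $W_k(A)\ge W_K(A)$.

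In the \oneone{} setting, $E$ is the sum of the squares of the $\binom Kk^2$ minors of $B$ of order $k$. Hence $D_k(A)^{2k}\ge\omega^{2k}/\binom Kk\ge\omega^{2k}(k/(eK))^k$. That is, $D_k(A)/\sqrt k\ge D_K(A)/\sqrt{eK}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\rho_K(A)=0$, take $A'=A$. Otherwise let $A'$ be the matrix of Lemma~\ref{lem:hard} with $\beta=e^{-1/2}K^{3/2}\rho_K(A)$. For $k\le K$, inequality \eqref{eq:hadamard} and Lemma~\ref{lem:profile} give $\rho_k(A')\le\beta k^{-3/2}\le\rho_k(A)$. For $k>K$, the rank bound gives $\rho_k(A')=0$. The gap is at least $c_0e^{-1/2}\rho_K(A)/\sqrt{\log K}$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $0<\eps\le1$ and $m,n\ge C\eps^{-2/3}$ for a large absolute constant $C$. For each class in Table~\ref{tab}, every deterministic algorithm needs the number of matvecs in the last column on some member of the class, up to factors polylogarithmic in $1/\eps$ and an additive constant.
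\end{corollary}

\begin{proof}
Suppose a class contains every matrix satisfying (i) and (ii) of Lemma~\ref{lem:hard}, and that $c_0\beta K^{-3/2}/\sqrt{\log K}>\eps$. Applying the lemma to an algorithm cut off after $K-2$ matvecs shows that more are needed on some member. The following values of $\beta$ ensure the containment.
\begin{itemize}
\item For rows of $\ell_q$ norm at most $1$, take $\beta=(8K)^{-1/q}$. The case $q=2$ also ensures $\gamma_2(H)\le1$, by the factorization $H=H\cdot I$.
\item For $\herdisc\le1$, take $\beta=c'/\sqrt{K\log K}$ with a small constant $c'$. By (ii), Hoeffding's inequality and a union bound, random signs on any set of columns have discrepancy at most $1$ with positive probability.
\item For $\dist_r\le(r+1)^{-s}$, take $\beta=K^{-s}$. Then $\dist_r(H)\le K^{-s}$ for $r<K$, and $\dist_r(H)=0$ for $r\ge K$.
\item For the first row of the table, take $\beta=1$. For the last row, take either $\beta=\alpha$ with any $K$, or $\beta=1$ with $K\le r$.
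\end{itemize}
In each case, the largest admissible $K$ gives the claim.
\end{proof}

\begin{remark}[Randomized algorithms]
Wu and Fang \cite[Theorem~3.2]{WF26} state the following for both settings and all large $N$. A randomized algorithm that reaches gap $c_1N^{-3/2}/\sqrt{\log N}$ with probability $2/3$, on all normalized games with at most $4N$ rows and columns, needs $\Omega(N/(\log^2N\log\log N))$ matvecs. After scaling by $\beta$, these games satisfy (i) and (ii) with $K=4N$. Using their theorem in place of Lemma~\ref{lem:hard} extends our lower bounds to randomized algorithms, with further logarithmic losses. Nothing else in this paper depends on it.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{ALNS17} A.~Agarwal, H.~Luo, B.~Neyshabur and R.~E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.
\bibitem{CFG95} M.~T. Chu, R.~E. Funderlic and G.~H. Golub. A rank-one reduction formula and its applications to matrix factorizations. \emph{SIAM Review} 37, 1995.
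\bibitem{CKM20} A.~Cortinovis, D.~Kressner and S.~Massei. On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices. \emph{Linear Algebra Appl.} 593, 2020.
\bibitem{DPW13} R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.
\bibitem{DK26} J.~Diakonikolas and G.~Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
\bibitem{HSEK} H.~Hadiji, S.~Sachs, T.~van Erven and W.~M. Koolen. Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games. arXiv:2304.12768, 2023.
\bibitem{JM24} R.~Jiang and A.~Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.
\bibitem{KOS25} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving zero-sum games with fewer matrix-vector products. In \emph{FOCS}, 2025.
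\bibitem{KOS26} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{KOS26b} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
\bibitem{KS} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem{Log26} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{LSV86} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.
\bibitem{MS12} R.~D.~C. Monteiro and B.~F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. \emph{SIAM J. Optim.} 22, 2012.
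\bibitem{Mor97} I.~Moret. A note on the superlinear convergence of GMRES. \emph{SIAM J. Numer. Anal.} 34, 1997.
\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\bibitem{Nes05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{Tsu26} T.~Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.
\bibitem{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WF26} W.~Wu and C.~Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:hard}}\label{app}

We use the chain of rank-one terms from \cite{KS}. As in \cite{DK26}, its vectors are taken from sections of a cube.

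\paragraph{Setup.}
Put $N=K-1$ and $d=4K$. Call $u\in\R^d$ \emph{flat} if $\|u\|_\infty\le1$ and $\|u\|_2^2\ge d/2$. Every subspace of codimension at most $d/2$ contains a flat vector. Indeed, a vertex of its intersection with $[-1,1]^d$ has at least $d/2$ entries equal to $\pm1$.

Let $\hat y:=[I_d,-I_d,0]\,y$. Let $\hat x:=[I_d,-I_d,0]\,x$ in the \oneone{} setting, and $\hat x:=d^{-1/2}[I_d,0]\,x$ in the \twoone{} setting. As $y$ ranges over $\cY$, the vector $\hat y$ ranges over the unit $\ell_1$ ball. As $x$ ranges over $\cX$, the vector $\hat x$ covers $d^{-1/2}\mathbb B^d$.

\paragraph{The adversary.}
Pad the algorithm to exactly $N-1$ queries $(x_t,y_t)$, and call its output $(x_N,y_N)$. Let $u_0$ be the all-ones vector in $\R^d$. On seeing $(x_t,y_t)$, choose
\begin{itemize}
\item a flat $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and $\hat x_1,\dots,\hat x_t$, and then
\item a flat $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and $\hat y_1,\dots,\hat y_t$, with a sign specified below.
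\end{itemize}
Each choice involves at most $2N\le d/2$ constraints. Define $H_0$ by
\[
y^\top H_0x=\sum_{j\in[N]}\ip{v_j,\hat y}\ip{u_{j-1}-u_j,\hat x}-\frac{\ip{\mathbf 1,y}\ip{u_0,\hat x}}{\sqrt{2N}},
\]
and let $H:=\beta H_0/(C_1\sqrt{K\log K})$ for a large absolute constant $C_1$. The terms with $j>t$ contribute to neither $H_0x_t$ nor $H_0^\top y_t$. So the adversary can answer query $t$ consistently with the final matrix $H$. The rank is at most $N+1=K$, and (ii) follows from the form of $\hat x$ and $\hat y$.

\paragraph{The norm.}
Let $S_t:=\sum_{j\le t}v_j(u_{j-1}-u_j)^\top$ and $\tau:=\sqrt{\log(2d^2)/(2N)}$. Choose the sign of $v_t$ to minimize $\Phi_t:=\sum_{i,i'}\cosh(\tau(S_t)_{ii'})$. The entries of $S_t-S_{t-1}$ are at most $2$ in absolute value. Averaging over the two signs therefore gives $\Phi_t\le\cosh(2\tau)\Phi_{t-1}\le e^{2\tau^2}\Phi_{t-1}$. Since $\Phi_0=d^2$, all entries of $S_N$ are at most $\sqrt{8N\log(2d^2)}$ in absolute value. So $\gnorm{H_0}=O(\sqrt{K\log K})$ in the \oneone{} setting.

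In the \twoone{} setting, each row of $H_0$ is a combination of the orthogonal vectors $d^{-1/2}u_0,\dots,d^{-1/2}u_N$, padded with zeros. These vectors have norm at most $1$, and the coefficients lie in $[-2,2]$. So $\gnorm{H_0}\le2\sqrt K$. In both settings, (i) holds for large $C_1$.

\paragraph{The gap.}
Let $\xi_j:=\ip{u_j,\hat x_N}$, so that $\xi_N=0$. The $v_j$ are flat and orthogonal, and $\|\cdot\|_\infty\ge d^{-1/2}\|\cdot\|_2$. Hence
\[
\max_{y\in\cY}y^\top H_0x_N=\Bigl\|\sum_{j\in[N]}(\xi_{j-1}-\xi_j)v_j\Bigr\|_\infty-\frac{\xi_0}{\sqrt{2N}}
\ge\Bigl(\frac12\sum_{j\in[N]}(\xi_{j-1}-\xi_j)^2\Bigr)^{1/2}-\frac{\xi_0}{\sqrt{2N}}\ge0,
\]
where the last step is Cauchy--Schwarz.

On the other hand, the vector $(2K)^{-1/2}\sum_{j=0}^Nu_j/\|u_j\|_2^2$ has norm at most $d^{-1/2}$. It therefore equals $\hat x$ for some $x\in\cX$. Its inner product with every $u_j$ is $(2K)^{-1/2}$, so $y_N^\top H_0x\le-1/(2K)$. The output thus has gap at least $1/(2K)$ for $H_0$, and rescaling gives (iii). \qed

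\end{document}
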